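# Convexity and Oracle Selection in High Dimensions with a Completed TWIN Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex penalties such as TWIN, SCAD and MCP can reproduce the oracle least squares estimator, but their objectives are never convex when $p>n$. We show that this can be repaired without looking at the data. Given a sparsity bound $k$, we modify the TWIN penalty only at vectors with more than $k$ nonzero entries. For i.i.d. Gaussian designs with $n\ge Ck\log^2(ep/k)$ and suitable tuning, the objective is then strongly convex on all of $\mathbb R^p$ with high probability. For TWIN-b, its minimizer is the oracle estimator when the nonzero coefficients exceed $10\sigma\sqrt{\log p}$. This covers linear sparsity with $p>n$ when $k/p$ is small. The squared logarithm is necessary in two senses. At a fixed level of concavity, every data-independent modification of this kind requires it. When $k$ is a fixed power of $p$ below one, so does every data-independent penalty that has a convex objective and reproduces the oracle estimator at signal strength $O(\sigma\sqrt{\log p})$.

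**Keywords:** Sparse regression; Nonconvex penalty; Oracle property; Restricted strong convexity; Linear sparsity; Martingale.

## 1 Introduction

A variable selection method should leave large effects unbiased, and its objective should be easy to minimize. The Lasso (Tibshirani, 1996) is convex but shrinks every coefficient. SCAD (Fan and Li, 2001), MCP (Zhang, 2010) and TWIN (Dai and Huling, 2018) reduce the bias through concavity. When $n>p$ the squared error can absorb this concavity, and Dai and Huling tune TWIN in that way to study its global minimizer under linear sparsity. When $p>n$ the squared error is flat along the kernel of the design, and they turn to a local solution.

Earlier work responds to this loss of convexity in three ways. The first is to ask for less than convexity. Sparse local solutions can be unique (Zhang and Zhang, 2012; Carlsson, Gerosa and Olsson, 2020), and so can stationary points inside an $\ell_1$ ball when $n\gtrsim k\log p$ (Loh and Wainwright, 2017). The second is to solve several convex programs with data-dependent weights (Fan, Xue and Zou, 2014). The third is to build the design matrix into a nonseparable penalty (Selesnick, 2017). To our knowledge, no penalty fixed in advance was known to give both a convex objective and the oracle estimator when $p>n$. In this paper we construct one and determine the order of the sample size it needs.

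We consider the model
$$y=X\beta+z,\qquad z\sim N(0,\sigma^2I_n),$$
where $X=(x_1,\dots,x_p)$ is independent of $z$. Except in Section 3.1, $X$ has i.i.d. $N(0,1/n)$ entries. The estimator minimizes
$$Q_R(b)=\tfrac12\|y-Xb\|^2+R(b).\tag{1.1}$$
A *penalty* is any Borel function $R:\mathbb R^p\to(-\infty,\infty]$ that is finite somewhere. It may depend on the dimensions, the noise level and the signal class, but not on $X$ or $y$. We assume throughout that $2\le k\le p/2$, and we write
$$L=\log(ep/k),\qquad \omega=L\sqrt{k/n}.$$

The paper makes three contributions.

1. We give an explicit penalty that vanishes on $k$-sparse vectors and, with high probability, makes (1.1) convex with modulus $1-63\omega$. When $\omega$ is small, adding it to TWIN-b extends oracle selection with a convex objective to $p>n$.
2. We show that the loss of curvature, of order $\min(\omega,1)$, is optimal among all penalties vanishing on $k$-sparse vectors. We prove a corresponding bound for all penalties that agree with TWIN on those vectors.
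3. For $k=\lfloor p^\alpha\rfloor$ with $0<\alpha<1$, we show that no penalty has both a convex objective and the oracle property at signal strength $O(\sigma\sqrt{\log p})$ if $n=o(k\log^2p)$. No separability, symmetry or smoothness is assumed.

Section 2 introduces the penalty. Section 3 gives its convexity and selection properties, Section 4 gives the lower bounds, and Section 5 discusses what remains open. All proofs are in the Supplementary Material at the end.

## 2 Methodology

### 2.1 The completed TWIN penalty

A vector is *$k$-sparse* if it has at most $k$ nonzero entries. A function $Q$ *has modulus $\gamma$* if $Q(b)-\gamma\|b\|^2/2$ is convex. For (1.1), this property does not depend on $y$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

We use the two penalties in Examples 2.1 and 2.2 of Dai and Huling (2018), the second with their choice $h=1/2$. Both have $P(0)=0$, and their derivatives are as follows.

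**Example 2.1 (TWIN-a).** $P'(t)=\lambda(1-t/\tau)$ for $0<t\le4\tau/3$, and $P'(t)=-16\lambda\tau^2/(27t^2)$ afterwards.

**Example 2.2 (TWIN-b).** $P'(t)=\lambda(1-t/\tau)$ for $0<t\le3\tau/2$, $P'(t)=\lambda(t/\tau-2)$ for $3\tau/2\le t\le2\tau$, and $P'(t)=0$ afterwards.

In both cases $P(|t|)+\lambda t^2/(2\tau)$ is convex. On $(0,\tau)^p$ the TWIN objective has Hessian $X'X-(\lambda/\tau)I$. It is therefore convex exactly when $\lambda/\tau$ is at most the smallest eigenvalue of $X'X$, which never happens for $p>n$.

Put $q=1+1/(2L)$ and $f(t)=1-\exp(-t^q)$ for $t\ge0$. Define
$$\Psi(b)=\sup_{s>0}\ s^2\Big\{\sum_{j=1}^pf(|b_j|/s)-k\Big\}.\tag{2.1}$$
The *completed TWIN penalty* is
$$R(b)=\sum_{j=1}^pP(|b_j|)+7\omega\,\Psi(b).\tag{2.2}$$
It agrees with TWIN on $k$-sparse vectors, and $k$ need only be an upper bound on the true sparsity. The expression in (2.1) is concave in $s^2$, because $f(\sqrt t)$ is concave. Evaluating $\Psi$ is thus a one-dimensional concave maximization.

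Several ingredients have precedents. The trimmed Lasso also vanishes exactly on sparse vectors (see Yun et al., 2018). An exponent just above one is the usual way to obtain curvature relative to the $\ell_1$ norm (Nemirovski and Yudin, 1983). The scale $s$ resembles the robust scale of Rousseeuw and Yohai (1984). Axiotis and Sviridenko (2022) use adaptively weighted ridge terms to improve conditioning within hard thresholding algorithms.

### 2.2 Heuristics of the completion

This subsection is informal and is not used in the proofs.

The function $f$ is sharply convex near zero and has bounded concavity elsewhere. Maximizing over $s$ selects a scale at which only $O(kL)$ coordinates lie outside the sharply convex region. So $\Psi$ curves upward along spread-out directions, and it can curve downward only along nearly sparse ones. The squared error has curvature along the nearly sparse directions, so the sum is convex.

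The two logarithms in the lower bound have different sources. First, a spread-out vector $d$ can cancel the image under $X$ of a sparse vector of length about $\|d\|_1\sqrt{L/n}$. A penalty chosen without seeing $X$ must be nearly convex along most such combinations. Second, a martingale that concentrates its mass from $p$ coordinates onto $k$ takes about $L$ steps of equal $\ell_1$ length. The cancellation is available at a constant fraction of these steps.

## 3 Convexity and selection properties

### 3.1 General designs

The basic property of $\Psi$ is deterministic.

**Theorem 3.1.** *The function $\Psi$ is continuous and nonnegative, and it vanishes exactly on the $k$-sparse vectors. For all $b,h\in\mathbb R^p$, the function*
$$t\mapsto\Psi(b+th)-\frac{t^2}{2}\Big\{\frac{\|h\|_1^2}{100kL}-4\|h\|^2\Big\}$$
*is convex on $\mathbb R$.*

**Corollary 3.2.** *Suppose that $\|Xh\|^2\ge\gamma\|h\|^2-\nu\|h\|_1^2$ for all $h$, where $\nu\ge0$. Then $\frac12\|y-Xb\|^2+100kL\nu\,\Psi(b)$ has modulus $\gamma-400kL\nu$.*

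The hypothesis is the usual restricted strong convexity condition. For Gaussian designs with well-conditioned covariance, it holds with high probability with $\nu$ of order $(\log p)/n$ (Raskutti, Wainwright and Yu, 2010). When $kL\nu$ is small relative to $\gamma$, the corollary turns it into ordinary strong convexity without changing the objective at any $k$-sparse vector.

### 3.2 Random designs

**Theorem 3.3.** *With probability at least $1-e^{-kL^2/2}$, the function $\frac12\|y-Xb\|^2+7\omega\Psi(b)$ has modulus $1-63\omega$.*

Let $\Theta(k,a)$ be the set of $k$-sparse vectors whose nonzero entries have magnitude at least $a$. It includes the zero vector. Let $\widehat\beta^o$ be the oracle estimator, that is, least squares on the support of $\beta$.

**Corollary 3.4.** *Suppose that $\omega<1/63$ and $\tau>\lambda/(1-63\omega)$. Let $R$ be the completed TWIN penalty (2.2).*

*(a) With probability at least $1-e^{-kL^2/2}$, the objective $Q_R$ is strongly convex, and any $k$-sparse solution of the KKT conditions of the original TWIN objective is the unique minimizer of $Q_R$.*

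*(b) Take TWIN-b with $\lambda\ge2\sigma\sqrt{\log p}$, and let $\beta\in\Theta(k,\,2\tau+2\sigma\sqrt{\log p})$. With probability at least*
$$1-e^{-kL^2/2}-e^{-n/22}-p^{-1/3},$$
*the unique minimizer of $Q_R$ is $\widehat\beta^o$, and it has the same signs as $\beta$.*

If $\omega\le1/130$, we may take $\lambda=2\sigma\sqrt{\log p}$ and $\tau=2\lambda$. The required signal strength is then $10\sigma\sqrt{\log p}$.

Under linear sparsity, with $n/p\to\delta$ and $k/p\to\epsilon$, we have $\omega\to\sqrt{\epsilon/\delta}\,\log(e/\epsilon)$. The corollary therefore applies for every $\delta>0$ once $\epsilon$ is small enough. The corresponding result for the original penalty, Theorem 3.4 of Dai and Huling (2018), requires $\delta>1$ however small $\epsilon$ is.

## 4 Optimality properties

### 4.1 Lower bounds for completions

We first show that no other function improves the order of Theorem 3.3.

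**Theorem 4.1.** *Suppose that a penalty $R$ vanishes on all $k$-sparse vectors, and that $Q_R$ has modulus $\gamma\ge0$ with probability at least $1/2$. Then*
$$\sqrt\gamma\le\frac1{1+c\omega}+\frac2{\sqrt n}.$$

Let $\gamma^*$ be the supremum of the moduli attainable in Theorem 4.1. Since $n\omega^2=kL^2\ge\log p$, Theorems 3.3 and 4.1 give, for all $n,p\ge C$,
$$1-\gamma^*\asymp\min\Big\{1,\ \sqrt{\frac{k\log^2(ep/k)}{n}}\Big\}.\tag{4.1}$$

One logarithm in (4.1) is the cost of not seeing the design. To see this, suppose that $\|Xh\|^2\ge\gamma\|h\|^2$ for all $2k$-sparse $h$. The design-dependent function
$$b\mapsto\sup_{\|v\|_0\le k}\tfrac12\big\{\gamma\|b-v\|^2-\|X(b-v)\|^2\big\}$$
vanishes on $k$-sparse vectors. It gives modulus $\gamma$, because adding $(\|Xb\|^2-\gamma\|b\|^2)/2$ turns it into a supremum of affine functions. Standard sparse eigenvalue bounds allow $\gamma=1-C\sqrt{kL/n}$.

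A completion tailored to TWIN could exploit the kink at zero and the bounded range of the concavity. The next result shows that this does not change the order of the sample size.

**Theorem 4.2.** *Let $k\ge400$, and let $P$ be TWIN-a or TWIN-b. Suppose that a penalty $R$ equals $\sum_jP(|b_j|)$ on all $k$-sparse vectors, and that $Q_R$ is convex with probability at least $1/2$. Then*
$$\frac\lambda\tau\le C\Big\{\frac{n}{k\log^2(ep/k)}+\frac1n\Big\}.$$

Thus, for a fixed ratio $\lambda/\tau\in(0,1)$ and large $n$, a sample size of order $k\log^2(ep/k)$ is necessary and sufficient for a completion with a convex objective. Under linear sparsity the condition is $\delta\gtrsim\epsilon\log^2(e/\epsilon)$.

For comparison, Corollary 3.7 of Dai and Huling (2018) is stated for a local solution whenever $\epsilon/\delta\le0.12$, and it permits $\tau/\lambda=18$. Keep that tuning and any fixed value of $\epsilon/\delta$. Then Theorem 4.2 rules out a completion with a convex objective for all sufficiently small $\epsilon$.

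### 4.2 A lower bound for arbitrary penalties

We now prescribe no values of the penalty and assume only the statistical conclusion.

**Theorem 4.3.** *Let $B\ge1$, $k\ge CB^2$ and $n\ge kL$. Suppose that a penalty $R$ satisfies the following conditions.*

*(i) The objective $Q_R$ is convex with probability at least $0.9$.*

*(ii) For each $\beta\in\Theta(k,B\sigma\sqrt L)$, the oracle estimator minimizes $Q_R$ with probability at least $0.9$.*

*Then $n\ge cB^{-6}\,k\log^2(ep/k)$.*

**Corollary 4.4.** *Fix $0<\alpha<1$. Let $p\to\infty$, $k=\lfloor p^\alpha\rfloor$ and $n\ge k$. Consider the requirement that, with probability tending to one uniformly over $\Theta(k,a)$, the objective is convex and is minimized by $\widehat\beta^o$.*

*(a) If $n\ge Ck\log^2p$, the completed TWIN-b penalty meets it with $a=10\sigma\sqrt{\log p}$.*

*(b) If $n=o(k\log^2p)$ and $a=O(\sigma\sqrt{\log p})$, no sequence of penalties meets it.*

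Both parts of the requirement matter. With $n$ of order $k\log p$, the Lasso recovers the support with a convex objective (Wainwright, 2009), and constrained MCP recovers the oracle estimator with a nonconvex one (Loh and Wainwright, 2017). Asking for convexity and the oracle estimator together costs one more factor of $\log p$.

## 5 Discussion

A penalty fixed in advance can give a convex objective and the oracle estimator when $p>n$. Under i.i.d. Gaussian designs, the condition $n>p$ for TWIN can be replaced by $n\gtrsim k\log^2(ep/k)$. At a fixed level of concavity, no completion improves this order.

Our bounds match only up to constants. The constant 63 is conservative, and we make no claim about performance at practical sample sizes. Theorems 4.1 and 4.2 cover linear sparsity. Theorem 4.3, however, concerns signals of order $\sigma\sqrt{\log(ep/k)}$, which matches the selection scale $\sigma\sqrt{\log p}$ only when $\log(p/k)\asymp\log p$. It remains open whether a penalty with very small concavity can have a convex objective at $n\asymp k\log(ep/k)$ and reproduce the oracle estimator for much stronger signals.

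## Supplementary Material

### S.1 Proofs of Theorem 3.1 and Corollary 3.2

Give the expression in (2.1) the value zero at $s=0$. It is then jointly continuous in $(b,s)$. Since $f(t)\le t^q$, it is negative when $ks^q>\sum_j|b_j|^q$. Locally in $b$, the supremum is therefore a maximum over a fixed compact interval. Hence $\Psi$ is continuous and nonnegative.

If $\|b\|_0\le k$, then $\Psi(b)=0$ because $f\le1$. If $\|b\|_0>k$, the expression is positive for small $s>0$, so the maximum is positive and is attained at some $s>0$.

Fix $b$ with $\|b\|_0>k$ and a maximizer $s$. Put $t_j=|b_j|/s$ and $\theta_j=t_j^q$. Differentiating in $s$ gives
$$\sum_j\{2f(t_j)-t_jf'(t_j)\}=2k.$$
We have $t_jf'(t_j)=q\theta_je^{-\theta_j}\le qf(t_j)$ and $q\le3/2$. Therefore
$$\sum_jf(t_j)\le4k.\tag{S.1}$$

For $t>0$ and $\theta=t^q$,
$$f''(t)=qt^{q-2}e^{-\theta}(q-1-q\theta)\ge-q^2\theta^{2-2/q}e^{-\theta}\ge-9/4.$$
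Set $f''(0)=+\infty$ and $D_j=f''(t_j)+4$, so that $D_j\ge1$. We claim that
$$\sum_j1/D_j\le100kL.\tag{S.2}$$
We treat large and small coordinates separately, using $f(t_j)\ge\theta_j/(1+\theta_j)$.

If $\theta_j>1/(6L)$, then $f(t_j)\ge1/(7L)$. By (S.1) there are at most $28kL$ such indices, and each contributes at most one to (S.2).

For the other indices, $q-1-q\theta_j\ge1/(4L)$ and $e^{-\theta_j}\ge5/6$. Hence $1/D_j\le5L\theta_j^r$, where $r=(2-q)/q$ satisfies $0<1-r\le1/L$. By (S.1), the sum of these $\theta_j$ is at most $5k$. Hölder's inequality bounds their contribution by
$$5L\,p^{1-r}(5k)^r\le25kL\,(p/k)^{1/L}\le25e\,kL.$$
Since $28+25e<100$, this proves (S.2).

Keeping $s$ fixed gives a lower bound on $\Psi$ that is exact at $b$. For $h$ with no zero entries, Cauchy–Schwarz and (S.2) then give
$$\liminf_{t\to0}\frac{\Psi(b+th)+\Psi(b-th)-2\Psi(b)}{t^2}\ge\sum_j(D_j-4)h_j^2\ge\frac{\|h\|_1^2}{100kL}-4\|h\|^2.\tag{S.3}$$

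Now take any pair $(b,h)$ for which all $h_j$ are nonzero and the ratios $b_j/h_j$ are distinct. Every point of the line $b+th$ has at least $p-1>k$ nonzero entries, so (S.3) holds along the whole line. A continuous function whose lower symmetric second derivative is everywhere nonnegative is convex. This proves the theorem for a dense set of pairs $(b,h)$, and continuity gives the rest.

Corollary 3.2 follows by adding the curvature $\|Xh\|^2$ of the squared error along each line. ∎

### S.2 Proofs of Theorem 3.3 and Corollary 3.4

We use the following consequence of Gordon (1988, Lemma 3.1). Let $G\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $\tilde g\in\mathbb R^p$ have i.i.d. standard normal entries. For continuous $\psi$,
$$\mathbb E\min_{\|h\|=1}\{\|Gh\|+\psi(h)\}\ge\mathbb E\|g\|+\mathbb E\min_{\|h\|=1}\{\tilde g'h+\psi(h)\}.$$

Take $G=\sqrt nX$ and $\psi(h)=\sqrt{2L}\|h\|_1$. The last minimum is at least $-\|(|\tilde g|-\sqrt{2L})_+\|$. A standard normal $Z$ satisfies $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$, so the right side is at least $\sqrt n-1-\sqrt k$.

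The minimum on the left is a 1-Lipschitz function of $G$. Apply Gaussian concentration with deviation $L\sqrt k$. With probability at least $1-e^{-kL^2/2}$,
$$\|Xh\|\ge(1-3\omega)\|h\|-\sqrt{2L/n}\,\|h\|_1\quad\text{for all }h.\tag{S.4}$$
On this event, using $\|Xh\|^2\ge2\|Xh\|\|h\|-\|h\|^2$,
$$\|Xh\|^2\ge(1-6\omega)\|h\|^2-2\sqrt{2L/n}\,\|h\|_1\|h\|\ge(1-35\omega)\|h\|^2-\frac{7\omega}{100kL}\|h\|_1^2.$$
The second step is the arithmetic–geometric mean inequality, with $200/7\le29$. Corollary 3.2 gives modulus $1-35\omega-28\omega$, which proves Theorem 3.3.

For Corollary 3.4(a), on the same event $Q_R$ has modulus $1-63\omega-\lambda/\tau>0$. At a KKT point, all one-sided directional derivatives of the TWIN objective are nonnegative. The function $Q_R$ lies above that objective and equals it at $k$-sparse points. Its directional derivatives at a $k$-sparse KKT point are therefore nonnegative too, so the point is its unique minimizer.

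For (b), let $S$ be the support of $\beta$ and let $\widehat r=y-X\widehat\beta^o$. Except with probability $e^{-n/22}$, we have $\|\widehat r\|^2\le\|z\|^2\le3n\sigma^2/2$. Given such $(X_S,z)$, each $x_j'\widehat r$ with $j\notin S$ is centered normal with variance at most $3\sigma^2/2$.

On (S.4), the smallest eigenvalue of $X_S'X_S$ is at least $(1-5\omega)^2\ge2/3$. Given such $X$, each $\widehat\beta_j^o-\beta_j$ with $j\in S$ is also centered normal with variance at most $3\sigma^2/2$.

By a union bound, these $p$ variables all have magnitude at most $2\sigma\sqrt{\log p}$, except with additional probability $p^{-1/3}$. Then $\widehat\beta^o$ has the correct signs, its nonzero entries lie where $P'=0$, and $|x_j'\widehat r|\le\lambda$ off $S$. It is a $k$-sparse KKT point, and (a) applies. ∎

### S.3 A martingale inequality for penalties with convex objectives

Testing convexity along martingales is classical in Banach space theory (Pisier, 1975), as is the use of doubling martingales in $\ell_1$. Here we also couple each step with a separate design matrix.

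Fix a penalty $R$, and let $\mathcal G$ be the set of designs for which $Q_R$ is convex. This set is closed. Assume that $\mathbb P(X\in\mathcal G)\ge1/2$, and define
$$\kappa(h)=\inf_{\widetilde X\in\mathcal G}\|\widetilde Xh\|^2.$$
Midpoint convexity for each $\widetilde X\in\mathcal G$ gives
$$R(b)\le\tfrac12\{R(b+h)+R(b-h)\}+\tfrac12\kappa(h).\tag{S.5}$$

By Gaussian isoperimetry, the Frobenius distance from $X$ to $\mathcal G$ has second moment at most $1/n$. Hence, for any random $h$ of constant norm and any coupling of $h$ with $X$,
$$\{\mathbb E\kappa(h)\}^{1/2}\le\{\mathbb E\|Xh\|^2\}^{1/2}+\|h\|/\sqrt n.\tag{S.6}$$

Let $\mu_i$ be the expected largest absolute value among $2^i$ independent standard normals. Then $\mu_i\asymp\sqrt{i+1}$, and this largest absolute value has variance at most one.

**Lemma S.1.** *Take disjoint groups of $2^i$ indices each. Let the random vector $d$ have one nonzero entry in each group and no others. These entries have a common fixed magnitude, and their positions and signs are uniform and independent. Let $v$ be a fixed vector supported outside the groups, and put $u_i=\mu_i\|d\|_1/\sqrt n$. Then*
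$$\{\mathbb E\kappa(v+d)\}^{1/2}\le\{(\|v\|-u_i)_+^2+\|d\|^2\}^{1/2}+2\|v+d\|/\sqrt n.$$

*Proof.* The left side depends only on the law of $d$, so we may choose its coupling with $X$.

Let $\hat e=Xv/\|Xv\|$, or any fixed unit vector if $v=0$. For indices in the groups, the variables $Z_j=\sqrt n\,\hat e'x_j$ are i.i.d. standard normal and independent of $Xv$. Put
$$\rho=\min\{1,\ \mathbb E\|Xv\|/u_i\},\qquad Y_j=\rho Z_j+\sqrt{1-\rho^2}\,\widetilde Z_j,$$
where the $\widetilde Z_j$ are new independent standard normals. In each group, place the entry of $d$ where $|Y_j|$ is largest, with sign opposite to that of $Y_j$. This $d$ has the required law.

We can write $Z_j=\rho Y_j+\sqrt{1-\rho^2}\,\widetilde Y_j$, with $\widetilde Y$ standard normal and independent of $Y$. Thus $\hat e'Xd$ is independent of $Xv$, has mean $-\rho u_i$, and has variance at most $\|d\|^2/n$.

Given $Xv$, the components of the group columns orthogonal to $\hat e$ are independent of $d$. They contribute $(n-1)\|d\|^2/n$ to $\mathbb E\|X(v+d)\|^2$. Finally, $\mathbb E\|Xv\|\le\|v\|$ and $\operatorname{Var}\|Xv\|\le\|v\|^2/n$. Altogether,
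$$\mathbb E\|X(v+d)\|^2\le(\|v\|-u_i)_+^2+\|d\|^2+\|v\|^2/n.$$
Now apply (S.6). ∎

Put $J=\lfloor\log_2(p/k)\rfloor$ and $T=\lceil J/2\rceil$. Then $J\ge L/3$ and $T\ge L/6$. Fix an absolute constant $c_0>0$ such that $\mu_i\ge c_0\sqrt L$ whenever $i\ge J-T$.

**Proposition S.2.** *Let $S_0$ be an index set and $m\ge1$ an integer with $|S_0|+m\le k$. Let $A>0$, and put $u=c_0mA\sqrt{L/n}$. Let $M_0,\dots,M_T$ be a finitely valued process supported on $S_0$, with $M_0$ deterministic and with conditionally symmetric increments $v_1,\dots,v_T$.*

*There is a random vector $F$, independent of this process, with exactly $m$ nonzero entries, all of magnitude $A$ and outside $S_0$, such that*
$$R(M_0)\le\mathbb ER(M_T+F)+\frac12\Big[\Big\{mA^2+\sum_i\mathbb E(\|v_i\|-u)_+^2\Big\}^{1/2}+\frac2{\sqrt n}\Big\{mA^2+\sum_i\mathbb E\|v_i\|^2\Big\}^{1/2}\Big]^2.\tag{S.7}$$
*In particular, if $\|v_i\|\le u$ for all $i$, then*
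$$R(M_0)\le\mathbb ER(M_T+F)+5mA^2+\frac4n\mathbb E\|M_T-M_0\|^2.\tag{S.8}$$

*Proof.* Since $|S_0|+m2^J\le p$, we can choose $m2^J$ indices outside $S_0$. Arrange them as the leaves of $m$ binary trees of depth $J$. The subtrees with $2^i$ leaves are the groups of level $i$.

Let $F_0$ have independent symmetric entries $\pm A2^{-J}$ on the leaves. Inductively, $F_i$ has one entry of magnitude $A2^{i-J}$ in each group of level $i$, with uniform and independent positions and signs. To obtain $F_{i+1}$, toss a fair coin for each pair of sibling groups. Double the entry in the winning group and erase the entry in the other. Set $F=F_J$.

The increment $d_i=F_{i+1}-F_i$ changes sign when all coins of that round are reversed, so it is conditionally symmetric. Given the coins, it is $F_i$ with the signs of some groups reversed, so it has the same law as $F_i$. Moreover,
$$\|d_i\|_1=mA,\qquad\|F_0\|^2+\sum_{i=0}^{J-1}\|d_i\|^2=mA^2.$$

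Start at $M_0$ and add $F_0,d_0,\dots,d_{J-1}$ in turn. During the last $T$ rounds, also add $v_1,\dots,v_T$. The two processes are independent, so each combined increment $h$ is conditionally symmetric. Iterating (S.5) gives
$$R(M_0)\le\mathbb ER(M_T+F)+\tfrac12\sum_h\mathbb E\kappa(h).$$

Apply Lemma S.1 to each increment. In the early rounds take $v=0$. In the last $T$ rounds condition on the increment of $M$, and note that $u_i\ge u$ there. Minkowski's inequality gives (S.7). Inequality (S.8) follows because martingale increments are orthogonal. ∎

### S.4 Proof of Theorem 4.1

Apply Proposition S.2 to the penalty $R(b)-\gamma\|b\|^2/2$. Take $S_0=\{1\}$, $m=k-1$ and $A=m^{-1/2}$. Then $w=u\sqrt T$ satisfies $w\ge c\omega$.

Let $M$ be a simple random walk from zero in the first coordinate, with step length $u+T^{-1/2}$. The vector $M_T+F$ is $k$-sparse, and its expected squared norm is $V=1+(1+w)^2$. Hence (S.7) gives
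$$\gamma V\le\big(\sqrt2+2\sqrt{V/n}\big)^2.$$
The result follows from $V\ge2(1+w/2)^2$. ∎

### S.5 Proof of Theorem 4.2

Take $|S_0|=k_0=\lceil k/2\rceil$ and $m=\lfloor k/400\rfloor$. Let $M_i=(\tau+W_i)\mathbf 1_{S_0}$, where $W$ is a simple random walk from zero with step length $\tau/\sqrt T$. Choose $A$ so that $u=\tau\sqrt{k_0/T}$. Then $\|v_i\|=u$ and $mA^2\le Ck\tau^2/\omega^2$.

Both TWIN penalties have maximum $P(\tau)=\lambda\tau/2$, and both satisfy $P(t)\le\frac89P(\tau)$ for $t\ge4\tau/3$. We have $\mathbb EW_T^2=\tau^2$ and $\mathbb EW_T^4\le3\tau^4$. The Paley–Zygmund inequality and symmetry give $\mathbb P(W_T\ge\tau/3)\ge1/8$. Since $M_T+F$ is $k$-sparse,
$$R(M_0)-\mathbb ER(M_T+F)\ge\lambda\tau\Big(\frac{k_0}{144}-\frac m2\Big)\ge ck\lambda\tau.$$
By (S.8), the left side is at most $Ck\tau^2(\omega^{-2}+n^{-1})$. ∎

### S.6 Proofs of Theorem 4.3 and Corollary 4.4

Put $a=B\sigma\sqrt L$ and $k_0=\lfloor k/2\rfloor$. We may assume that $\omega\ge1$, since otherwise the conclusion holds. The assumption $n\ge kL$ gives $\omega^2\le L$.

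The proof finds a ray along which $R$ first rises and later is nearly flat. Proposition S.2 shows that $R$ is nearly convex along that ray, and the two facts together bound $\omega$.

**Step 1: the penalty is nearly flat on the signal class.** We claim that, for $\beta\in\Theta(k,a)$ and every $b$,
$$R(\beta)\le R(b)+\|b-\beta\|^2+2k\sigma^2.\tag{S.9}$$

Let $\Pi$ be the projection onto the span of the columns in the support of $\beta$. For the noise vectors $z$ and $-z$, the oracle estimators are $\beta+\xi$ and $\beta-\xi$, where $X\xi=\Pi z$. With probability at least $0.7$, both minimize their objectives and $X\in\mathcal G$. On this event, comparing each with $b$ and averaging gives
$$\tfrac12\{R(\beta+\xi)+R(\beta-\xi)\}\le R(b)+\tfrac12\|X(b-\beta)\|^2+\tfrac12\|\Pi z\|^2.$$
Convexity of the objective then gives
$$R(\beta)\le R(b)+\tfrac12\|X(b-\beta)\|^2+\|\Pi z\|^2.$$
With probability at least $1/2$, the sum of the last two terms is at most twice its mean. The two events intersect, which proves (S.9).

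In particular, $R$ is finite on $\Theta(k,a)$, and we normalize it so that $R(0)=0$. Let $\chi\in\{0,\pm1\}^p$ have $k_0$ nonzero entries. Apply (S.9) along $\lceil a/\sigma\rceil$ equal steps from $a\chi$ to $2a\chi$. Each step adds at most $3k\sigma^2$, so
$$R(2a\chi)\le R(a\chi)+6k\sigma a.\tag{S.10}$$

**Step 2: the penalty rises along some ray.** Let $\beta=0$, and take $k_0$ disjoint groups of $2^J$ indices. In each group choose the index with the largest $|x_j'z|$, and set $\chi_j=\operatorname{sgn}(x_j'z)$ there. Set the other entries of $\chi$ to zero.

The variable $\sqrt n\,z'X\chi/\|z\|$ has mean $k_0\mu_J$ and variance at most $k_0$. Also,
$$\mathbb E\|X\chi\|^2\le k_0+k_0^2\mu_J^2/n\le Ck,$$
because $n\ge kL$. Both $k$ and $n$ exceed a large constant. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
$$z'X\chi\ge c\sigma k\sqrt L\quad\text{and}\quad\|X\chi\|^2\le Ck.$$

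Fix such an outcome for which zero also minimizes $Q_R$, and keep its $\chi$ for the rest of the proof. Then $R(t\chi)\ge t\,z'X\chi-t^2\|X\chi\|^2/2$ for all $t$. Taking $t_0=c_1\sigma\sqrt L$ with a small absolute constant $c_1<1$ gives $t_0<a$ and
$$R(t_0\chi)\ge ck\sigma^2L.\tag{S.11}$$

**Step 3: the penalty is nearly convex along this ray.** For $\bar t\in\{a,2a\}$ and $0<t<\bar t$, we claim that
$$R(t\chi)\le\frac t{\bar t}R(\bar t\chi)+E,\qquad E=Cka^2(\omega^{-2/3}+k^{-1})+2k\sigma^2.\tag{S.12}$$

Use Proposition S.2 with $S_0=\operatorname{supp}\chi$, $A=a$ and $m=\lceil k_0\omega^{-2/3}\rceil\le k_0$. Put $\Delta=u/\sqrt{k_0}$ and $M_i=W_i\chi$, where
$$W_0=t,\qquad W_{i+1}=W_i\pm\min\{\Delta,\ W_i,\ \bar t-W_i\},$$
with independent fair signs. This walk stays in $[0,\bar t]$, so its expected sum of squared steps is at most $\bar t^2/4\le a^2$. By (S.8),
$$R(t\chi)\le\mathbb ER(W_T\chi+F)+5ma^2+4ka^2/n.$$

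The expected number of steps of length $\Delta$ is at most $a^2/\Delta^2$. Each shorter nonzero step reaches an endpoint with probability at least $1/2$, so the expected number of these is at most two. If the walk has not reached an endpoint by time $T$, all $T$ steps were nonzero. Hence
$$\mathbb P(0<W_T<\bar t)\le\frac{a^2/\Delta^2+2}{T}\le C\Big(\frac{kn}{m^2L^2}+\frac1L\Big)\le C\omega^{-2/3}.$$

Given $(W_T,F)$, draw $W^*\in\{0,\bar t\}$ with mean $W_T$. By Markov's inequality, some $\widetilde X\in\mathcal G$ has $\|\widetilde X\chi\|^2\le2k$. Convexity for this design gives
$$\mathbb ER(W_T\chi+F)\le\mathbb ER(W^*\chi+F)+ka^2\,\mathbb P(0<W_T<\bar t).$$
The vector $W^*\chi+F$ belongs to $\Theta(k,a)$. By (S.9),
$$R(W^*\chi+F)\le R(W^*\chi)+ma^2+2k\sigma^2.$$
Finally, $\mathbb ER(W^*\chi)=(t/\bar t)R(\bar t\chi)$. Since $m\le k\omega^{-2/3}+1$ and $n\ge k$, these bounds prove (S.12).

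**Step 4: conclusion.** Take $(t,\bar t)=(a,2a)$ in (S.12) and use (S.10). This gives $R(a\chi)\le6k\sigma a+2E$. Next take $(t,\bar t)=(t_0,a)$ and use (S.11):
$$ck\sigma^2L\le6k\sigma t_0+3E.$$
Divide by $k\sigma^2L$ and use $L^{-1/2}\le\omega^{-2/3}$. We obtain
$$c\le CB^2(\omega^{-2/3}+k^{-1}).$$
The assumption $k\ge CB^2$, with a large enough constant, absorbs the term in $k^{-1}$. Thus $\omega^2\le CB^6$, which proves Theorem 4.3.

Corollary 4.4(a) follows from Corollary 3.4. For (b), put $k'=\min\{k,\lfloor n/\log(ep)\rfloor\}$ and $L'=\log(ep/k')$. Then $k'\to\infty$, $L'\asymp\log p$ and $n\ge k'L'$. For some fixed $B$ we have $\Theta(k',B\sigma\sqrt{L'})\subset\Theta(k,a)$. Theorem 4.3 would therefore give $n\gtrsim k'\log^2p$. This contradicts $n=o(k\log^2p)$ if $k'=k$, and it gives the impossible bound $n\gtrsim n\log p$ otherwise. ∎

## References

Axiotis, K. and Sviridenko, M. (2022). Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *International Conference on Machine Learning*.

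Carlsson, M., Gerosa, D. and Olsson, C. (2020). An unbiased approach to compressed sensing. *Inverse Problems* 36.

Dai, X. and Huling, J. (2018). Selection and estimation optimality in high dimensions with the TWIN penalty. arXiv:1806.01936.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics* 42.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Annals of Statistics* 45.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

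Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics* 20.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* 11.

Rousseeuw, P. and Yohai, V. (1984). Robust regression by means of S-estimators. *Robust and Nonlinear Time Series Analysis*, Lecture Notes in Statistics 26.

Selesnick, I. (2017). Sparse regularization via convex analysis. *IEEE Transactions on Signal Processing* 65.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B* 58.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55.

Yun, J., Zheng, P., Yang, E., Lozano, A. and Aravkin, A. (2018). M-estimation with the trimmed $\ell_1$ penalty. arXiv:1805.07495.

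Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics* 38.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science* 27.
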